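# Adapt Without a Sign: How Much Must Adaptive Control Know About the Input Gain?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns model-reference adaptive control of discrete-time plants with matched uncertainties and $m$ inputs. The inner loop of Fisher and Annaswamy (2025) needs no stabilizing controller and no exploration, but it must be given a convex set of invertible matrices containing the input gain. At least $2^m$ such sets are needed to cover all gains with prescribed singular value bounds. We ask how many continuous certainty-equivalence laws of any design are needed, and prove that the answer is exactly $\lceil m/2\rceil$. With one or two inputs, a single law therefore needs no information about the control direction, whereas with three or more inputs no single law suffices. The upper bound uses a new projected gradient law that requires only a star-shaped gain set, applied over blocks of four time steps. It satisfies a convolution bound under arbitrary disturbances and uses no switching, probing or Nussbaum gain. The lower bound is topological and holds for every block length.

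## 1 Introduction

Adaptive controllers for scalar plants have traditionally been given the sign of the input gain. In multivariable designs, this role is played by the signs of the leading principal minors, or by a matrix that makes the gain positive definite. The recent adaptive LQR algorithm of Fisher and Annaswamy (2025) uses a known compact convex set $S_B$ of invertible matrices. Its estimate is projected onto $S_B$, so that it varies continuously and can always be inverted.

It is natural to ask how much of this knowledge is necessary. We measure it by the number of adaptive laws needed so that every invertible gain is handled by at least one of them. Laws based on convex sets need at least $2^m$, because two distinct matrices $\mathrm{diag}(\pm1,\dots,\pm1)$ have a singular midpoint. Laws based on the signs of minors also need at least $2^m$. We show that:

1. convexity can be weakened to star-shapedness (Theorem 1);
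2. $\lceil m/2\rceil$ laws, each acting on blocks of four steps, cover all gains (Theorem 2); and
3. fewer continuous certainty-equivalence laws cannot do so, whatever their block lengths (Theorem 3).

### 1.1 Problem statement

The plant is
$$x_{t+1}=A_*x_t+B_*u_t+w_{t+1},\tag{1}$$
with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and an arbitrary disturbance $w_t$.

**Assumption 1 (Matching).** We have $A_*=A_m-B_m\Theta_A$ and $B_*=B_m\Theta_B$. The pair $(A_m,B_m)$ is known and controllable, $A_m$ is Schur-stable, and $B_m$ has full column rank.

**Assumption 2 (Magnitude bounds).** For known $a_{max}\ge0$ and $0<b_{min}\le b_{max}$, we have $\|\Theta_A\|\le a_{max}$ and
$$\Theta_B\in\mathcal G:=\{\Theta\in\mathbb R^{m\times m}:\text{all singular values of }\Theta\text{ lie in }[b_{min},b_{max}]\}.$$

These are the structural assumptions of Fisher and Annaswamy with the set $S_B$ removed. For $S\subseteq\mathcal G$, a *plant in $S$* is one that satisfies both assumptions with $\Theta_B\in S$.

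The objective is to follow their comparator system
$$x_{c(t+1)}=A_mx_{ct}+B_mr_t+w_{t+1},\qquad x_{c0}=x_0,$$
where $r_t$ is a reference input. Let $e_t=x_t-x_{ct}$ and $B_m^+=(B_m^\top B_m)^{-1}B_m^\top$. The measurable signal $y_{t+1}=B_m^+(x_{t+1}-A_mx_t)$ satisfies
$$y_{t+1}=\Theta_Bu_t-\Theta_Ax_t+B_m^+w_{t+1},\tag{2}$$
$$e_{t+1}=A_me_t+B_m(y_{t+1}-r_t-B_m^+w_{t+1}).\tag{3}$$
We study the inner loop only. The reference model is fixed, and no LQR regret bound is claimed.

### 1.2 Organization of the paper

Section 2 defines the class of laws and collects background results. Section 3 gives the adaptive law for star-shaped sets, and Section 4 turns it into a sign-free algorithm. Section 5 states the matching upper and lower bounds. Examples, related work and open questions follow, and the appendices contain the proofs.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $GL_d$ for the invertible real $d\times d$ matrices. The symmetric and skew parts of $L$ are $L_{\rm sym}$ and $L_{\rm skew}$. A list of vectors in parentheses is stacked into one column.

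## 2 Preliminaries

### 2.1 Lifting and excitation

Fix a period $p\ge1$ and let $d=mp$. Block $k$ consists of the times $kp,\dots,kp+p-1$. Put $X_k=x_{kp}$, and let $U_k,R_k,Y_k,W_k$ stack $u_t,r_t,y_{t+1},w_{t+1}$ over block $k$. Iterating (1) and (2) gives
$$Y_k=GU_k-HX_k+\nu_k,\qquad X_{k+1}=\bar AX_k+\bar BY_k+\eta_k.\tag{4}$$
Here $\bar A=A_m^p$ and $\bar B=[A_m^{p-1}B_m,\dots,B_m]$ form a controllable pair. The terms $\nu_k,\eta_k$ are linear in $W_k$, with coefficients bounded uniformly over the plants. The *lifted gain* $G$ is block lower triangular. With indices in $\{0,\dots,p-1\}$, the blocks of $G$ and $H$ are
$$G_{ii}=\Theta_B,\qquad G_{ij}=-\Theta_AA_*^{i-j-1}B_*\ \ (i>j),\qquad H_i=\Theta_AA_*^i.\tag{5}$$

**Definition 1.** Write $\mathbf R_j=(R_j,\dots,R_{j+n})$. A bounded sequence $\{R_k\}$ is *rich* if there are $\ell\ge1$ and $\alpha>0$ such that $\sum_{j=k}^{k+\ell-1}\mathbf R_j\mathbf R_j^\top\succeq\alpha I$ for all $k$.

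**Remark 1.** For each standard basis vector $v\in\mathbb R^d$, list $n$ zero blocks, then $v$, then $n$ zero blocks. Call the concatenation of these lists the *test word*. Its stacks $\mathbf R_j$ include every standard basis vector of $\mathbb R^{d(n+1)}$. Hence any bounded sequence in which the test word recurs with bounded gaps is rich.

The following lemma is the usual Cayley–Hamilton argument behind richness (see Bai and Sastry, 1985). Let $\sum_{i=0}^n\chi_is^i$ be the characteristic polynomial of $\bar A$.

**Lemma 1.** *There is an injective linear map $\Lambda:\mathbb R^{d\times(d+n)}\to\mathbb R^{d\times d(n+1)}$, depending only on $(\bar A,\bar B)$, with the following property. If $X_{j+1}=\bar AX_j+\bar BY_j$ and $z_j=E\cdot(Y_j,X_j)$ for all $j$, then*
$$\sum_{i=0}^n\chi_iz_{j+i}=\Lambda(E)\cdot(Y_j,\dots,Y_{j+n}).$$

### 2.2 Continuous certainty-equivalence laws

**Definition 2.** A *continuous certainty-equivalence (CE) law* of period $p$ applies
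$$U_k=\hat G_k^{-1}(R_k+\hat H_kX_k).\tag{6}$$
For each $k$, the estimates $\hat G_k\in GL_d$ and $\hat H_k\in\mathbb R^{d\times n}$ are continuous functions of the states up to time $kp$ and of the inputs and references before time $kp$. They are defined for all values of these data.

The law is *recursive* if $\hat G_k=\hat G(\Psi_k)$ and $\hat H_k=\hat H(\Psi_k)$, where:

- $\Psi_k$ lies in a compact convex subset $Z$ of a Euclidean space;
- $\Psi_{k+1}=\Phi(\Psi_k,X_k,U_k,Y_k)$, and $\hat G,\hat H,\Phi$ are continuous; and
- $\Psi_{k+1}=\Psi_k$ whenever the prediction $Y_k=\hat G_kU_k-\hat H_kX_k$ is exact.

**Remark 2.** A disturbance can produce any state sequence, which is why the estimates must be defined for all data. The inner loop of Fisher and Annaswamy, with a fixed projection set, is a recursive law of period one. The general definition also allows time-varying rules and unlimited memory.

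**Definition 3.** Let $w\equiv0$ and $S\subseteq\mathcal G$.

(a) A continuous CE law *tracks uniformly on $S$* if, for $x_0=0$ and each rich reference, $e_t\to0$ uniformly over the plants in $S$.

(b) A recursive law *tracks pointwise on $S$* if $e_t\to0$ for each plant in $S$, each $x_0$, each $\Psi_0\in Z$ and each bounded reference.

Our laws will meet both requirements, and our lower bound will hold under either.

### 2.3 Cohomology of the rotation group

**Proposition 1** (see Greub, Halperin and Vanstone, 1976, Chapter VI). *The forms $\omega_j=\mathrm{Tr}[(g^{-1}dg)^{4j-1}]$, $j\ge1$, are closed on every $GL_d$. The real cohomology ring of $SO(2\kappa+1)$ is the exterior algebra on the classes of $\omega_1,\dots,\omega_\kappa$. In particular,*
$$\int_{SO(2\kappa+1)}\omega_1\wedge\dots\wedge\omega_\kappa\neq0.$$

## 3 Adaptive control with a star-shaped gain set

Fix a period $p$ and a compact set $S\subseteq\mathcal G$. In this section we suppose that a matrix $J\in\mathbb R^{d\times d}$ with the following property is known. Section 4 shows how to choose it.

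**Condition 1.** For the lifted gain $G$ of every plant in $S$, the matrix $(1-s)J+sG$ is invertible for all $s\in[0,1]$.

Equivalently, $J$ is invertible and $GJ^{-1}$ has no eigenvalue in $(-\infty,0]$.

**Remark 3.** Already for $p=1$, Condition 1 includes the usual priors. If $S$ lies in a convex set of invertible matrices, any element of that set can serve as $J$. If the leading principal minors are nonzero with known signs, take $J^{-1}=\mathrm{diag}(\pm1,\pm\tau,\dots,\pm\tau^{m-1})$, with signs that make the leading minors of $\Theta_BJ^{-1}$ positive. For small $\tau>0$, each coefficient of $\det(I+s\Theta_BJ^{-1})$ is then dominated by a leading minor and is positive. This scaling is due to Fisher and Fuller (1958).

### 3.1 Adaptive control design

Projection onto a star-shaped set can increase the parameter error. We avoid this by writing the gain as a fraction whose numerator and denominator both range over a convex set. The factorization is a uniform version of a theorem of Ballantine and Johnson (1975).

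**Lemma 2.** *Under Condition 1, each plant in $S$ admits matrices $L_*,M_*$ with*
$$L_*G=M_*J,\qquad (L_*)_{\rm sym}\succeq2I,\qquad (M_*)_{\rm sym}\succeq2I.$$
*Moreover, $\|L_*\|_F$, $\|M_*\|_F$ and $\|L_*H\|_F$ are at most $\rho_0-1$, for a constant $\rho_0$ independent of the plant.*

For $\rho\ge\rho_0$, define the compact convex sets
$$\mathcal K=\{L\in\mathbb R^{d\times d}:I\preceq L_{\rm sym}\preceq\rho I,\ \|L_{\rm skew}\|_F\le\rho\},$$
$$Z=\{[L,M,F]:L,M\in\mathcal K,\ F\in\mathbb R^{d\times n},\ \|F\|_F\le\rho\}.$$
Every $L\in\mathcal K$ satisfies $\|Lv\|\ge\|v\|$ for all $v$, and so is invertible. Given $\Psi_k=[L_k,M_k,F_k]\in Z$, we apply
$$U_k=(M_kJ)^{-1}(L_kR_k+F_kX_k).\tag{7}$$
At the end of the block we form $\zeta_k=(Y_k,-JU_k,X_k)$ and $\varepsilon_k=\Psi_k\zeta_k$. With a fixed $\mu_0>0$, the update is
$$\Psi_{k+1}=\mathrm{proj}_Z\Big(\Psi_k-\frac{\varepsilon_k\zeta_k^\top}{N_k}\Big),\qquad N_k=\max\{\mu_0,\|\zeta_k\|^2\},\tag{8}$$
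where the projection is in the Frobenius norm. This is a recursive CE law with $\hat G_k=L_k^{-1}M_kJ$ and $\hat H_k=L_k^{-1}F_k$.

Put $\Psi_*=[L_*,M_*,L_*H]$. By Lemma 2, the Frobenius ball of radius one about $\Psi_*$ lies in $Z$. Equations (4) and (7) give the two identities on which the analysis rests:
$$\Psi_*\zeta_k=L_*\nu_k,\qquad \varepsilon_k=L_k(Y_k-R_k).\tag{9}$$
The first says that $\Psi_*$ fits the data up to the disturbance. The second gives $\|Y_k-R_k\|\le\|\varepsilon_k\|$, so the equation error bounds the input to the error model (3). The following result is proven in Appendix A.

**Theorem 1.** *Let Condition 1 hold and let $\rho\ge\rho_0$. The closed loop (1), (7), (8) has the following properties, with constants that are uniform over the plants in $S$ and over $\Psi_0\in Z$.*

*(i) There are $C>0$ and $\lambda\in(0,1)$, independent of $\mu_0$, such that for all $x_0,r,w$ and all $t$ in block $k$,*
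$$\|x_t\|+\|u_t\|\le C\Big(\lambda^k\|x_0\|+\sqrt{\mu_0}+\sum_{j=0}^k\lambda^{k-j}(\|R_j\|+\|W_j\|)\Big).$$

*(ii) If $\|x_0\|,\|r_t\|,\|w_t\|\le\beta$ for all $t$, then for all $K\ge1$,*
$$\sum_{t=1}^{Kp}\|e_t\|^2\le C_{\beta,\mu_0}\Big(1+\sum_{t=1}^{Kp}\|w_t\|^2\Big).$$

*(iii) If in addition $w\equiv0$ and the reference is rich, then $e_t\to0$ exponentially.*

*In particular, the law tracks both uniformly and pointwise on $S$.*

Parts (i) and (ii) need no excitation. For a bounded reference and the sub-Gaussian noise considered by Fisher and Annaswamy, part (i) and the triangle inequality bound the sub-Gaussian norm of $\|x_t\|$ uniformly in time.

## 4 Sign-free algorithm and discussion

Take $p=4$. Identify a block $(v_0,v_1,v_2,v_3)\in\mathbb R^{4m}$ with the quaternion vector $v_0+v_1\mathbf i+v_2\mathbf j+v_3\mathbf k\in\mathbb H^m$. Under this identification, $I_4\otimes\Theta$ acts as multiplication by the real matrix $\Theta$.

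For $\varphi\in(0,\pi)$, let $J_\varphi$ be the real $4m\times4m$ matrix of left multiplication by
$$\mathrm{diag}(\mathbf j,e^{\mathbf i\varphi},\dots,e^{\mathbf i\varphi}).$$
Let $T_\tau=\mathrm{diag}(1,\tau,\tau^2,\tau^3)\otimes I_m$.

> **Algorithm 1: sign-free model-reference adaptive control**
>
> **Require:** $(A_m,B_m)$; an angle $\varphi\in(0,\pi)$; constants $\tau,\mu_0>0$ and $\rho\ge1$.
>
> **Initialize:** $J=T_\tau^{-1}J_\varphi T_\tau$ and any $\Psi_0\in Z$, for example $[I,I,0]$.
>
> **For** $k=0,1,2,\dots$
> 1. Compute $U_k$ from (7).
> 2. Apply its four inputs in turn and record $Y_k$.
> 3. Compute $\Psi_{k+1}$ from (8).

The projection is explicit. It clips the eigenvalues of the two symmetric parts to $[1,\rho]$, and rescales the two skew parts and $F$ if their norms exceed $\rho$. Once $Y_k$ is formed, a block costs $O(m^3+mn)$ operations. The algorithm needs three steps of preview of the reference.

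The estimate $\hat G_k$ is not required to be block triangular, although the true lifted gain is. It can therefore move from $I$ to $-I$ by rotating time steps into one another, without becoming singular. The controller remains causal, since $U_k$ uses only the states measured up to the start of the block.

## 5 Analysis of Algorithm 1

For $\Theta\in\mathbb R^{m\times m}$, let $\Theta'$ be the matrix obtained by deleting the first row and column. The following lemma and theorem are proven in Appendix B.

**Lemma 3.** *If $\Theta'$ has no eigenvalue on the open ray $\{-ce^{\mathbf i\varphi}:c>0\}$, then $J_\varphi+s(I_4\otimes\Theta)$ is invertible for all $s\ge0$.*

The real matrix $\Theta'$ has at most $\lfloor(m-1)/2\rfloor=\lceil m/2\rceil-1$ eigenvalues in the open lower half-plane. It can therefore spoil at most that many angles. The scaling $T_\tau$ makes the off-diagonal blocks in (5) negligible.

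**Theorem 2.** *Fix distinct angles $\varphi_1,\dots,\varphi_{\lceil m/2\rceil}\in(0,\pi)$. There are compact sets $S_1,\dots,S_{\lceil m/2\rceil}$ with union $\mathcal G$, and constants $\tau,\rho$, such that Algorithm 1 with angle $\varphi_j$ has all the guarantees of Theorem 1 on $S_j$. The sets and constants depend only on the angles and on the known quantities in Assumptions 1 and 2.*

*In particular, for $m\le2$, one instance of Algorithm 1 has these guarantees on all of $\mathcal G$.*

Our final result, proven in Appendix C, shows that this number is optimal.

**Theorem 3.** *Let $S_1,\dots,S_q$ be arbitrary sets with union $\mathcal G$. Suppose that either*

*(a) for each $j$, some continuous CE law tracks uniformly on $S_j$; or*

*(b) for each $j$, some recursive law tracks pointwise on $S_j$.*

*The laws may have arbitrary and different periods. Then $q\ge\lceil m/2\rceil$. This holds even when $a_{max}=0$ and $b_{min}=b_{max}$.*

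The idea is that a law which tracks on $S_j$ must learn the lifted gain there. Its estimate is continuous and never singular, so the map $\Theta\mapsto I_p\otimes\Theta$ on $S_j$ can be deformed to a constant through invertible matrices. Each class in Proposition 1 then vanishes on $S_j$. Lifting only multiplies these classes by $p$, so it cannot remove them. Their product is nonzero, which forces more sets than there are classes.

## 6 Examples

**A scalar plant of unknown sign.** Let $x_{t+1}=ax_t+bu_t+w_{t+1}$, with $A_m=0$, $B_m=1$, $|a|\le a_{max}$ and $b_{min}\le|b|\le b_{max}$. Here period two suffices. We have
$$G=b\begin{bmatrix}1&0\\a&1\end{bmatrix},\qquad J=\begin{bmatrix}0&-\tau\\1/\tau&0\end{bmatrix},\qquad \det(J+sG)=1+\tau a(sb)+(sb)^2.$$
The determinant is positive whenever $\tau a_{max}<2$. Theorem 1 thus gives one gradient law for both signs of $b$.

**Misaligned actuators.** Let $m=2$, and let $\Theta_B$ be a rotation by an unknown angle in $[-\psi,\psi]$.

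- A convex set of invertible matrices contains these gains only if $\psi<90^\circ$.
- Theorem 1 with $p=1$ and $J=I$ applies for every $\psi<180^\circ$.
- For $\psi=180^\circ$, no continuous CE law of period one tracks uniformly. Otherwise Lemma 6 below would contract the circle $SO(2)$ inside $GL_2$.
- Algorithm 1 handles the full circle, and all reflections as well.

## 7 Related work

#### Laws with prior information on the gain

Continuous multivariable laws commonly use the signs of the leading principal minors (Costa et al., 2003) or a known matrix that gives the gain a positive definite symmetric part (Ortega, Hsu and Astolfi, 2003). Fisher and Annaswamy (2025) use a general convex set. On compact sets, Condition 1 includes all three priors, by Remark 3.

Miller (2017) proved convolution bounds for the projection algorithm on convex parameter sets. Our proof of Theorem 1(i) uses his division of time according to the noise-to-signal ratio. Shahab (2020) removed convexity by using multiple estimators and switching. Theorem 1 removes it for star-shaped sets with one estimator and no switching.

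#### Laws without sign information

Unknown control directions can be handled by Nussbaum gains (Nussbaum, 1983), by cycling through a finite list of matrices (Byrnes and Willems, 1984), by switching among sign patterns (Weller and Goodwin, 1994), or by a hysteresis modification of the estimate (de Mathelin and Bodson, 1995). Ortega et al. (2019) use an excitation assumption instead.

More recently, Xu, Zhang and Zhang (2025) obtained asymptotic tracking in discrete time without signs or bounds, through a matrix decomposition that requires nonzero leading principal minors. Liu (2026) proved almost sure guarantees for least-squares self-tuning with an unknown scalar gain.

Several of these works treat output feedback, which we do not. Theorem 3 does not conflict with them, since it concerns continuous, always invertible estimates and coverage of every gain. We know of no earlier determination of the number of such laws.

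#### Sources of the techniques

Periodic control and lifting are classical (Khargonekar, Poolla and Tannenbaum, 1985), as is the projection algorithm (Goodwin and Sin, 1984). Bounding the size of a cover by a cup product is the Lusternik–Schnirelmann method (Cornea et al., 2003), which Farber (2003) used to count continuous motion-planning rules. What is new here is the adaptive law built on the accretive factorization, the quaternionic cover, and the reduction from tracking to a topological obstruction.

## 8 Future work

#### Regret

Algorithm 1 does not react to disturbances within a block. An LQR outer loop would have to restore feedback at every step as the confidence set shrinks.

#### Period one

The exact number of laws needed without lifting remains open.

#### Size of the constants

We obtain $\tau$ and $\rho$ by compactness, and the resulting bounds may be large. It would be useful to know how much they improve when more than $\lceil m/2\rceil$ laws are allowed.

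## 9 Conclusions

A projected gradient law needs only a star-shaped set of input gains, provided it estimates the gain as a fraction. Over blocks of four steps, $\lceil m/2\rceil$ such laws cover every invertible gain within known magnitude bounds, and no smaller family of continuous certainty-equivalence laws does. For this class, prior information about the control direction can be dispensed with exactly when there are at most two inputs.

## Appendix A

This appendix proves the results of Sections 2 and 3.

### A.1 Proof of Lemma 1

Write $E=[E^1,E^2]$ and substitute $X_{j+i}=\bar A^iX_j+\sum_{l<i}\bar A^{i-1-l}\bar BY_{j+l}$. The coefficient of $X_j$ vanishes by the Cayley–Hamilton theorem. The coefficient of $Y_{j+l}$ is
$$\Lambda_l=\chi_lE^1+\sum_{i>l}\chi_iE^2\bar A^{i-1-l}\bar B.$$
Set $\Lambda(E)=[\Lambda_0,\dots,\Lambda_n]$. Since $\chi_n=1$, the equations $\Lambda_n=\dots=\Lambda_0=0$ give successively $E^1=0$, $E^2\bar B=0$, …, $E^2\bar A^{n-1}\bar B=0$. Controllability then gives $E=0$. ∎

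### A.2 Proof of Lemma 2

The matrix $GJ^{-1}$ has no eigenvalue in $(-\infty,0]$. Its principal square root $\Xi$ is therefore real, has spectrum in the open right half-plane, and depends continuously on $G$ (Higham, 2008, Chapter 1). The Lyapunov equation
$$P\Xi+\Xi^\top P=4(I+\Xi^\top\Xi)$$
has a unique solution $P$, which is symmetric and continuous in $\Xi$.

Put $M_*=P\Xi$ and $L_*=P\Xi^{-1}$. Then $L_*GJ^{-1}=M_*$ and $M_*+M_*^\top\succeq4I$. Also,
$$L_*+L_*^\top=\Xi^{-\top}(\Xi^\top P+P\Xi)\Xi^{-1}=4(\Xi^{-\top}\Xi^{-1}+I)\succeq4I.$$
The plants in $S$ form a compact set, so continuity gives $\rho_0$. ∎

### A.3 A descent inequality

**Lemma 4.** *For every $\Psi^\circ\in Z$,*
$$\|\Psi_{k+1}-\Psi^\circ\|_F^2\le\|\Psi_k-\Psi^\circ\|_F^2-\frac{\|\varepsilon_k\|^2}{2N_k}+\frac{2\|\Psi^\circ\zeta_k\|^2}{N_k}.$$

*Proof.* Let $\delta=\Psi^\circ\zeta_k$, so that $(\Psi_k-\Psi^\circ)\zeta_k=\varepsilon_k-\delta$. Projection does not increase the distance to $\Psi^\circ$, and $\|\zeta_k\|^2\le N_k$. The increment is therefore at most $(-\|\varepsilon_k\|^2+2\varepsilon_k^\top\delta)/N_k$. Finally, $2\varepsilon_k^\top\delta\le\frac12\|\varepsilon_k\|^2+2\|\delta\|^2$. ∎

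### A.4 Proof of Theorem 1

Below, $c$ denotes constants that may change from line to line and are independent of the plant, of $\Psi_0$ and of time. Let $\Delta$ be the Frobenius diameter of $Z$, and let $a_k=\|\varepsilon_k\|/\sqrt{N_k}\le\|\Psi_k\|\le c$. Summing Lemma 4 with $\Psi^\circ=\Psi_*$ and using (9) gives, for $i\le k$,
$$\sum_{j=i}^{k-1}a_j^2\le2\Delta^2+4\sum_{j=i}^{k-1}\frac{\|L_*\nu_j\|^2}{N_j}.\tag{10}$$

**Part (i).** In this part the constants are also independent of $\mu_0$ and of the signals. Put $g_k=\sqrt{\mu_0}+\|R_k\|+\|W_k\|$. By (1), (4) and (7), for $t$ in block $k$,
$$\|x_t\|+\|u_t\|+\sqrt{N_k}\le c(\|X_k\|+g_k).\tag{11}$$
Choose a norm $|\cdot|$ and $\lambda_0\in(0,1)$ with $|\bar Ax|\le\lambda_0|x|$. By (9), $\|Y_k\|\le\|R_k\|+a_k\sqrt{N_k}$. Hence (4) and (11) give
$$|X_{k+1}|\le(\lambda_0+c_1a_k)|X_k|+c_1g_k\tag{12}$$
for a constant $c_1$.

Fix $\lambda_0<\lambda_1<\lambda<1$. By the arithmetic–geometric mean inequality, there is $c_2>0$ with
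$$\lambda_0+c_1a\le\lambda_1(1+c_2a^2)\le\lambda_1e^{c_2a^2}\qquad\text{for all }a\ge0.$$
Choose $\theta>0$ with $\lambda_1e^{4c_2\theta^2}=\lambda$, and call block $j$ *quiet* if $\|L_*\nu_j\|\le\theta\|X_j\|$. Since $N_j\ge\|X_j\|^2$, (10) shows that
$$\prod_{j=i}^{k-1}(\lambda_0+c_1a_j)\le e^{2c_2\Delta^2}\lambda^{k-i}\tag{13}$$
whenever blocks $i,\dots,k-1$ are all quiet. If block $j$ is not quiet, then $\|X_j\|\le cg_j$, and so $|X_{j+1}|\le cg_j$ by (12).

Given $k$, let $i\le k$ be the smallest index such that blocks $i,\dots,k-1$ are all quiet. Either $i=0$ or $|X_i|\le cg_{i-1}$. Unrolling (12) from $i$ and applying (13) yields
$$|X_k|\le c\lambda^k|X_0|+c\sum_{j<k}\lambda^{k-1-j}g_j.$$
Together with (11), this proves (i).

**Part (ii).** From here on, constants may depend on $\beta$ and $\mu_0$. By (i) and (11), $\mu_0\le N_k\le\bar N$ for a constant $\bar N$. Then (9) and (10) give
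$$\sum_{k<K}\|Y_k-R_k\|^2\le\bar N\sum_{k<K}a_k^2\le c+c\sum_{k<K}\|W_k\|^2.$$
The system (3) is stable and starts at zero, so it has finite $\ell_2$ gain. This proves (ii).

**Part (iii).** Constants may now also depend on $\ell$ and $\alpha$ from Definition 1. For $\Psi=[L,M,F]$, define the linear map
$$E(\Psi)=[\,L-MJG^{-1},\ F-MJG^{-1}H\,].$$
Since $w\equiv0$, we have $U_j=G^{-1}(Y_j+HX_j)$, and therefore $\Psi\zeta_j=E(\Psi)\cdot(Y_j,X_j)$. Let $Z_*=\{\Psi\in Z:E(\Psi)=0\}$, which contains $\Psi_*$. Define
$$D_k=\mathrm{dist}_F(\Psi_k,Z_*),\qquad h_k=\|E(\Psi_k)\|_F,\qquad \bar\varepsilon_k^{\,2}=\sum_{j=k}^{k+\ell+n-1}\|\varepsilon_j\|^2.$$

*Step 1: $D_k\le\Delta h_k$.* We may assume $h_k>0$. Write $E(\Psi_k)=[E^1,E^2]$ and put $\Psi'=\Psi_k-[E^1,0,E^2]$. Then $E(\Psi')=0$ and $\|\Psi'-\Psi_k\|_F=h_k$. The point $\Psi''=\Psi_*+(\Psi'-\Psi_k)/h_k$ is at distance one from $\Psi_*$, so it lies in $Z$. Hence
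$$\frac{\Psi_k+h_k\Psi''}{1+h_k}=\frac{\Psi'+h_k\Psi_*}{1+h_k}\in Z_*,$$
and this point is within $\Delta h_k$ of $\Psi_k$.

*Step 2: $h_k\le c\bar\varepsilon_k$.* By (8), $\|\Psi_{j+1}-\Psi_j\|_F\le\|\varepsilon_j\|/\sqrt{\mu_0}$. For $k\le j<k+\ell+n$, the vectors
$$z_j=\Psi_k\zeta_j=\varepsilon_j+(\Psi_k-\Psi_j)\zeta_j$$
thus have norm at most $c\bar\varepsilon_k$. On the same range, $\|Y_j-R_j\|\le\bar\varepsilon_k$. Since $E(\Psi_k)$ is uniformly bounded, Lemma 1 gives
$$\|\Lambda(E(\Psi_k))\mathbf R_j\|\le c\bar\varepsilon_k\qquad(k\le j<k+\ell).$$
Richness implies $\|\Lambda(E(\Psi_k))\|_F\le c\bar\varepsilon_k$, and injectivity of $\Lambda$ gives the claim.

*Step 3: contraction.* Sum Lemma 4 over $k\le j<k+\ell+n$, taking for $\Psi^\circ$ the point of $Z_*$ nearest to $\Psi_k$. By Steps 1 and 2,
$$D_{k+\ell+n}^2\le D_k^2-\frac{\bar\varepsilon_k^{\,2}}{2\bar N}\le(1-c^{-1})D_k^2$$
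for a constant $c>1$. Since $D_k\le\Delta$, the sequence $D_k$ decays exponentially with uniform constants. So does $\|Y_k-R_k\|\le\|\varepsilon_k\|\le\sqrt{\bar N}D_k$, and then so does $e_t$ by (3). ∎

## Appendix B

This appendix proves the upper bound on the number of laws.

### B.1 Proof of Lemma 3

For $m=1$, the operator is left multiplication by the nonzero quaternion $\mathbf j+s\Theta$. For $m\ge2$, write
$$\Theta=\begin{bmatrix}a&b^\top\\ f&\Theta'\end{bmatrix}.$$
By hypothesis, the complex matrix $\Gamma=e^{\mathbf i\varphi}I+s\Theta'$ is invertible for every $s\ge0$. Left multiplication by $\Gamma$ is therefore invertible on $\mathbb H^{m-1}$.

A kernel vector $(v_1,v')\in\mathbb H\times\mathbb H^{m-1}$ satisfies
$$(\mathbf j+sa)v_1+sb^\top v'=0,\qquad sfv_1+\Gamma v'=0.$$
Eliminating $v'$ gives $(\mathbf j+z)v_1=0$, where $z=sa-s^2b^\top\Gamma^{-1}f\in\mathbb C$. The quaternion $\mathbf j+z$ is nonzero. Thus $v_1=0$, and then $v'=0$. ∎

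### B.2 Proof of Theorem 2

Define continuous functions on $\mathcal G$ by
$$\gamma_j(\Theta)=\min_{s\in[0,1]}\sigma_{\min}\big((1-s)J_{\varphi_j}+s(I_4\otimes\Theta)\big).$$
The $\lceil m/2\rceil$ rays in Lemma 3 are disjoint and lie in the open lower half-plane. The matrix $\Theta'$ has at most $\lceil m/2\rceil-1$ eigenvalues there, so it misses at least one ray. For the corresponding $j$ we have $\gamma_j(\Theta)>0$: Lemma 3 covers $s<1$, and invertibility of $\Theta$ covers $s=1$.

By compactness, $\gamma=\min_{\mathcal G}\max_j\gamma_j$ is positive. The compact sets $S_j=\{\Theta\in\mathcal G:\gamma_j(\Theta)\ge\gamma\}$ cover $\mathcal G$.

The $(i,l)$ block of $T_\tau GT_\tau^{-1}$ is $\tau^{i-l}G_{il}$. By (5), we can choose $\tau>0$ so that
$$\|T_\tau GT_\tau^{-1}-I_4\otimes\Theta_B\|\le\gamma/2$$
for every plant in $\mathcal G$. For a plant in $S_j$ and $J=T_\tau^{-1}J_{\varphi_j}T_\tau$, the matrix
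$$T_\tau\big((1-s)J+sG\big)T_\tau^{-1}=(1-s)J_{\varphi_j}+sT_\tau GT_\tau^{-1}$$
then has smallest singular value at least $\gamma/2$. Thus Condition 1 holds on $S_j$. Apply Theorem 1, with $\rho$ the largest of the resulting constants $\rho_0$. ∎

## Appendix C

This appendix proves Theorem 3. There is nothing to prove for $m\le2$, so let $\kappa=\lceil m/2\rceil-1\ge1$. Put $\mathcal Q=SO(2\kappa+1)$, and for $Q\in\mathcal Q$ let
$$\Theta(Q)=b_{min}\,\mathrm{diag}(Q,I_{m-2\kappa-1})\in\mathcal G.$$
We use only plants with $\Theta_A=0$ and $w\equiv0$. For these, $G=I_p\otimes\Theta_B$ and $H=0$. Moreover, (3) gives
$$y_{t+1}-r_t=B_m^+(e_{t+1}-A_me_t).\tag{14}$$
Let $p_j$ be the period of law $j$, and write $G_j(Q)=I_{p_j}\otimes\Theta(Q)$.

### C.1 The obstruction

**Lemma 5.** *Let $\Sigma$ be a compact oriented manifold without boundary, of the same dimension as $\mathcal Q$, and let $\pi:\Sigma\to\mathcal Q$ be smooth with nonzero degree. Let $f_j:\Sigma\to GL_{mp_j}$, $j=1,\dots,q$, be continuous and null-homotopic. If the open sets*
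$$O_j=\{\sigma\in\Sigma:\|G_j(\pi(\sigma))f_j(\sigma)^{-1}-I\|<1\}$$
*cover $\Sigma$, then $q\ge\kappa+1$.*

*Proof.* Suppose that $q\le\kappa$. On $O_j$, the segment from $f_j$ to $G_j\circ\pi$ consists of invertible matrices. Thus $G_j\circ\pi$ is null-homotopic on $O_j$.

The matrix $G_j^{-1}dG_j$ is block diagonal, with $p_j$ copies of $Q^{-1}dQ$ and otherwise zeros. Hence $G_j^*\omega_j=p_j\omega_j$. It follows that the real class $\pi^*[\omega_j]$ restricts to zero on $O_j$, and so lifts to the relative cohomology $\mathrm H^*(\Sigma,O_j;\mathbb R)$.

The cup product of these lifts lies in $\mathrm H^*(\Sigma,O_1\cup\dots\cup O_q;\mathbb R)=0$. Therefore $\pi^*([\omega_1]\cdots[\omega_q])=0$, and so $\pi^*([\omega_1]\cdots[\omega_\kappa])=0$. But the integral of this last class is
$$\deg\pi\int_{\mathcal Q}\omega_1\wedge\dots\wedge\omega_\kappa,$$
which is nonzero by Proposition 1. ∎

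### C.2 Proof of Theorem 3(a)

**Lemma 6.** *If a continuous CE law of period $p$ tracks uniformly on $S$, then there is a continuous map $f:\mathbb R^{m\times m}\to GL_{mp}$ such that*
$$\|(I_p\otimes\Theta)f(\Theta)^{-1}-I\|\le\tfrac12\qquad\text{for all }\Theta\in S.$$

*Proof.* Fix $R_0,\dots,R_{k-1}$, and run the law from $x_0=0$ on the system with $\Theta_A=0$ and $\Theta_B=\Theta$. This is well defined for every $\Theta\in\mathbb R^{m\times m}$, singular or not. By induction on the block, the data depend continuously on $\Theta$. Thus $\Theta\mapsto\hat G_k$ is a continuous map into $GL_{mp}$.

Suppose that none of these maps has the required property. Then, after any finite reference history, there are $\Theta\in S$ and a unit vector $v$ with $\|(G\hat G_k^{-1}-I)v\|>\frac12$. By (6),
$$Y_k-R_k=(G\hat G_k^{-1}-I)R_k+G\hat G_k^{-1}\hat H_kX_k.$$
The last term does not depend on $R_k$. One of the choices $R_k=\pm v$ therefore gives $\|Y_k-R_k\|>\frac12$ for that $\Theta$.

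Build a single reference inductively, alternating the test word with one block chosen in this way. It is rich by Remark 1, and $\sup_{\Theta\in S}\|Y_k-R_k\|>\frac12$ for infinitely many $k$. By (14), this contradicts uniform tracking. ∎

Apply Lemma 6 to law $j$, and compose the resulting map with $Q\mapsto\Theta(Q)$ to obtain $f_j$. This map factors through $\mathbb R^{m\times m}$ and is therefore null-homotopic. Since the $S_j$ cover $\mathcal G$, Lemma 5 applies with $\Sigma=\mathcal Q$ and $\pi$ the identity. Hence $q\ge\kappa+1=\lceil m/2\rceil$. ∎

### C.3 Proof of Theorem 3(b)

*Step 1: fixed points identify the gain.* Consider law $j$, with parameter set $Z_j$ and estimates $\hat G^{(j)},\hat H^{(j)}$. Let $\{Y_k^\circ\}$ be the periodic repetition of the test word. Since $\bar A$ is Schur-stable, the equation $X_{k+1}^\circ=\bar AX_k^\circ+\bar BY_k^\circ$ has a solution with the same period. With $U_k^\circ=G_j(Q)^{-1}Y_k^\circ$, these data form a trajectory of the plant with gain $\Theta(Q)$.

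Feeding one period of these data to the update rule defines a continuous map $\Pi_j:\mathcal Q\times Z_j\to Z_j$. We claim that
$$\Theta(Q)\in S_j\ \text{ and }\ \Pi_j(Q,\Psi)=\Psi\quad\Longrightarrow\quad\hat G^{(j)}(\Psi)=G_j(Q).\tag{15}$$

Under the hypothesis of (15), the parameters $\Psi_k$ generated by these data from $\Psi_0=\Psi$ are periodic. So is the reference
$$R_k=\hat G^{(j)}(\Psi_k)U_k^\circ-\hat H^{(j)}(\Psi_k)X_k^\circ.$$
By (6) and induction, the closed loop started at $(X_0^\circ,\Psi)$ with this reference reproduces the data. Pointwise tracking and (14) give $Y_k^\circ-R_k\to0$, so $Y_k^\circ=R_k$ by periodicity.

Every prediction is therefore exact, and $\Psi_k=\Psi$ for all $k$. The matrix
$$E=[\,\hat G^{(j)}(\Psi)G_j(Q)^{-1}-I,\ -\hat H^{(j)}(\Psi)\,]$$
then annihilates every $(Y_k^\circ,X_k^\circ)$. Since $\{Y_k^\circ\}$ is rich, Lemma 1 gives $E=0$. This proves (15).

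*Step 2: a manifold of approximate fixed points.* Let $V$ be the Euclidean space containing $Z_1\times\dots\times Z_q$, and let $\Pi=(\Pi_1,\dots,\Pi_q)$. Extend $\Pi$ and each $\hat G^{(j)}$ to $\Psi\in V$ by first projecting onto this product. Then $\Pi:\mathcal Q\times V\to V$ is continuous and bounded.

Every zero of $\Psi-\Pi(Q,\Psi)$ has $\Psi\in Z_1\times\dots\times Z_q$. By (15), and because the $S_j$ cover $\mathcal G$, every such zero lies in the open set
$$O=\bigcup_{j=1}^q\big\{(Q,\Psi):\|G_j(Q)\hat G^{(j)}(\Psi)^{-1}-I\|<1\big\}.$$
The map $(Q,\Psi)\mapsto\Psi-\Pi(Q,\Psi)$ is proper. Hence there is $\delta>0$ such that $\|\Psi-\Pi(Q,\Psi)\|\le\delta$ implies $(Q,\Psi)\in O$.

Approximate $\Pi$ uniformly by a smooth map, and add a small constant chosen by Sard's theorem. This gives a smooth map $\tilde\Pi$, uniformly within $\delta$ of $\Pi$, such that zero is a regular value of $\Psi-\tilde\Pi(Q,\Psi)$. Its zero set $\Sigma\subset O$ is a compact manifold without boundary, of the same dimension as $\mathcal Q$, and carries the preimage orientation.

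*Step 3: the degree.* Let $\pi:\Sigma\to\mathcal Q$ be the projection, and let $Q$ be a regular value of $\pi$. The points of $\pi^{-1}(Q)$ are the zeros of $\Psi\mapsto\Psi-\tilde\Pi(Q,\Psi)$, and they are nondegenerate. Up to one overall sign, the orientation sign of $\pi$ at each of them is the sign of the Jacobian determinant of this map.

This map is a bounded perturbation of the identity, so its Brouwer degree is one. Hence $\deg\pi=\pm1$.

Finally, the maps $f_j(Q,\Psi)=\hat G^{(j)}(\Psi)$ on $\Sigma$ factor through $V$ and are null-homotopic. Since $\Sigma\subset O$, Lemma 5 gives $q\ge\lceil m/2\rceil$. ∎
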